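# NETWORK INTERDICTION WITH SECRET DETECTION PROBABILITIES: FROM MINIMUM CUTS TO EFFECTIVE RESISTANCE

Claude

*Autonomous unpublished manuscript*

On each of $T$ days, an evader crosses a network and an interdictor inspects one arc. If both know the arc detection probabilities, a minimum cut solves the game. We ask what happens if only the interdictor knows them, while the evader notices the inspection sites he passes but is never told whether he was detected. For any unit flow $y$, we give an adaptive strategy that holds the expected number of meetings on every arc $k$ to $y_k^2T+\frac14\ln T+4$. The squares are best possible: a vector of meeting rates is achievable exactly when its square roots sum to at least 1 on every cut. Hence the long-run interdiction probability is at most the effective resistance of the directed network whose resistances are the mean detection probabilities. Some prior attains this bound whenever the means sum to at most 1. For such means, and an evader who sees all past inspections, we find the worst-case $T$-day value up to an error bounded in $T$. For the same evader and arbitrary positive means and ranges, we approximate the worst-case long-run value in fully polynomial time.

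---

This paper concerns the following scenario. Every day an evader travels from node $s$ to node $t$, and every day an interdictor inspects one arc. If the two meet on arc $k$, a detection occurs with probability $p_k$. The interdictor knows the vector $p$, which stays fixed, but the evader knows only the distribution from which it was drawn. Detection is covert, as when surveillance is used for tracking rather than arrest. The evader can therefore see a patrol without learning whether it has identified him. How much can the interdictor gain from her secret, and how should the evader protect himself?

Washburn and Wood (1995), building on Wollmer (1964), solved the game in which $p$ is public. The interdictor finds a minimum cut for the capacities $1/p_k$ and inspects its arcs with frequencies proportional to $1/p_k$. These frequencies would betray a secret $p$ to a patient observer, so her information cannot be used without being partly disclosed.

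Interdiction with unequal information has been studied in other forms. Bayrak and Bailey (2008) treat a single stage of shortest path interdiction, and Zheng and Castañón (2012) treat dynamic games with deception. In Borrero, Prokopyev and Sauré (2016), the party who must learn is the interdictor.

The closest work is in the theory of repeated games. Aumann and Maschler (1995) show that, when actions are observed, the $T$-stage value of a game with one informed player is $T$ times a concave envelope, plus $O(\sqrt T)$. The uninformed player can secure this by the approachability strategy of Blackwell (1956). One of their standard examples is our game on two parallel arcs, exactly one of which has a working detector. Zamir (1971) proved that order $\sqrt T$ is unavoidable in general, and that the error in this example has order $\ln T$. Mannor and Perchet (2013) and Sandomirskiy (2015) give conditions under which such errors stay bounded.

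These general results do not evaluate the envelope for a network, where the evader has exponentially many paths. We show that it is an effective resistance when at most one detector works, and that no prior with the same means does better. We also reduce the general $O(\sqrt T)$ error to a logarithmic one on every network, even though the evader sees only his own meetings. When he sees all inspections, we find the exact coefficient of the logarithm. The electrical facts we use are classical: the inequality of Nash-Williams (1959), and the decomposition of a network into level cuts of its potential (Duffin 1962, Berman and Konsowa 1990).

Section 1 fixes notation. Section 2 constructs the evader's strategy and derives the resistance bound. Section 3 treats independent detectors, an unknown horizon, and prescribed ranges for the $p_k$. Section 4 determines the logarithmic term, and Section 5 lists what remains open.

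## 1. DEFINITIONS AND NOTATION

Let $G=(N,A)$ be a directed network with $n$ arcs and at least one $s$-$t$ path. The forward arcs of an $s$-$t$ cut $C$ form the set $A_C$. For a vector $q\ge0$, let $|q|=\sum_kq_k$. The Euclidean norm is $\|\cdot\|$, the $k$th unit vector is $e_k$, and $x^+=\max\{x,0\}$.

All flows are nonnegative $s$-$t$ flows, and $Y$ is the set of flows of value 1. A flow is *acyclic* if its support contains no directed cycle. Any flow can be made acyclic without changing its value or increasing a coordinate, and it is then a sum of flows on simple paths. To *play* an acyclic $y\in Y$ is to use the Markovian strategy of Washburn and Wood: at each node, choose an outgoing arc with probability proportional to its flow. The resulting path contains arc $k$ with probability $y_k$.

For $q\ge0$, define

$$v(q)=\min_{y\in Y}\max_kq_ky_k,\qquad R(q)=\min_{y\in Y}\sum_kq_ky_k^2 .$$

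Here $v(q)$ is the value of the one-day game with public detection probabilities $q$. The quantity $R(q)$ is the *effective resistance* when arc $k$ has resistance $q_k$ and conducts only in its own direction. If arcs come in opposite pairs of equal resistance, it is the ordinary effective resistance.

The theorem of Washburn and Wood states that

$$v(q)=\max_CH_C(q),\qquad H_C(q)=\Big(\sum_{k\in A_C}q_k^{-1}\Big)^{-1}. \tag{1}$$

It extends by continuity to vectors with zeros, with $H_C(q)=0$ if $q$ vanishes on an arc of $A_C$. Every $y\in Y$ has $\sum_{k\in A_C}y_k\ge1$, so the Cauchy–Schwarz inequality gives $H_C(q)\le\sum_kq_ky_k^2$. Thus

$$v(q)\le R(q)\le|q|. \tag{2}$$

The $T$-day game is as follows. A vector $p\in[0,1]^A$ is drawn from a commonly known, finitely supported *prior* with mean $\bar p>0$. It is told only to the interdictor, **P1**. Each day **P1** chooses an arc while the evader, **P2**, simultaneously chooses a simple $s$-$t$ path. They *meet* if her arc is on his path. Let $M_k$ count the meetings on arc $k$. The payoff to **P1** is $E\sum_kp_kM_k$, the expected number of detections.

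**P2** is never told about detections. Under *local observation*, he learns each evening only whether a meeting took place, and where. Under *full observation*, he learns which arc was inspected. **P1** may see all of his past paths, although none of the strategies we construct for her uses them.

We write $R^*=R(\bar p)$ and let $y^*$ be the minimizing flow, which is unique by strict convexity and is acyclic. Constants in $O(\cdot)$ may depend on $G$ and $\bar p$, but not on $T$.

## 2. THE BASIC MODEL

Since **P2** does not know which arcs are dangerous, he needs to control all the $M_k$ at once. If he plays the same flow $y$ every day, **P1** can force $EM_k=y_kT$ by staying on arc $k$. We show that adaptation replaces $y_k$ by $y_k^2$.

Let $f\in Y$ be acyclic with $f_k>0$. Let $f^k_j$ be the probability that the path played from $f$ contains arc $j$, given that it contains arc $k$. Then $f^k\in Y$, $f^k_k=1$, and $f\ge f_kf^k$.

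### Strategy E1

Start with $f=y$. On a day when $r$ days remain, that day included, play $f$. If there is no meeting, keep $f$. After a meeting on arc $k$, replace $f$ by

$$f+\beta(f-f^k),\qquad \beta=\min\Big\{\sqrt{1+\frac1{rf_k}}-1,\ \frac{f_k}{1-f_k}\Big\}.$$

The second entry is $\infty$ if $f_k=1$.

The new vector is at least $(f_k-\beta(1-f_k))f^k\ge0$. It has value 1, and its support lies in that of $f$, so it is again an acyclic unit flow. One forward and one backward pass from $k$ compute $f^k$. A day therefore takes $O(n)$ arithmetic operations and at most one square root.

**Theorem 1.** *For every acyclic $y\in Y$ and every $T\ge1$, strategy* **E1** *uses only local observation and guarantees, against every strategy of* **P1**,

$$EM_k\le y_k^2T+\tfrac14\ln T+4\quad\text{for all }k\in A.$$

**Proof.** Define $\Phi(0)=0$ and

$$\Phi(B)=\begin{cases}1+3B,&0<B\le3/8,\\ B+\frac74+\frac14\ln(8B-2),&B\ge3/8.\end{cases}$$

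This function is concave on $[0,\infty)$, and $\Phi(B)-B$ is nondecreasing. For $B>0$,

$$\frac1{\Phi'(B)}=1-\min\Big\{\frac23,\frac1{4B}\Big\}. \tag{3}$$

With $r$ days remaining, let $Z_j$ be the number of meetings so far on arc $j$, plus $\Phi((r+1)f_j^2)$. We show that each $Z_j$ is a supermartingale. Condition on the past and on the arc $k$ inspected today, and let $f'$ be tomorrow's flow. A meeting has probability $f_k$. If $f_k=0$, no $Z_j$ increases, so assume $f_k>0$.

For $j\ne k$, a meeting multiplies $f_j$ by at most $1+\beta$. Hence

$$E\big(rf_j'^2\big)\le rf_j^2\big(1-f_k+f_k(1+\beta)^2\big)\le(r+1)f_j^2,$$

and Jensen's inequality settles this case.

For $j=k$, put $B=rf_k^2$, and let $B'=r(f_k-\beta(1-f_k))^2$ be the value of $rf_k'^2$ after a meeting. Since $\Phi((r+1)f_k^2)\ge\Phi(B)+f_k^2$, the expected change in $Z_k$ is at most

$$f_k\big(1+\Phi(B')-\Phi(B)\big)-f_k^2 .$$

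It is therefore enough to prove

$$\Phi(B)-\Phi(B')\ge1-f_k. \tag{4}$$

If $B'=0$, this holds because $\Phi(B)\ge1$. Otherwise $f_k>\beta/(1+\beta)$, and $\beta$ equals the first entry of the minimum, so $rf_k\beta(2+\beta)=1$. Put $\xi=r\beta^2$. Expanding $B'$ gives

$$B-B'=(1-f_k)(1-\xi).$$

From $2rf_k\beta\le1$ we get $\xi\le1/(4B)$. From $f_k>\beta/(1+\beta)$ we get $\xi<(1+\beta)/(2+\beta)<1$. Then $\beta^2\le\xi<1$, and hence $\xi<2/3$. By concavity and (3),

$$\Phi(B)-\Phi(B')\ge\Phi'(B)(1-\xi)(1-f_k)\ge1-f_k,$$

which is (4).

Finally, since $y_k\le1$,

$$EM_k\le\Phi\big((T+1)y_k^2\big)\le(T+1)y_k^2+\tfrac74+\tfrac14\ln(8T+6)\le y_k^2T+\tfrac14\ln T+4.\qquad∎$$

Call $w\ge0$ *achievable* if **P2** can guarantee $EM_k\le w_kT+o(T)$ for all $k$, uniformly over the strategies of **P1**. The next result is a max-flow min-cut theorem for meeting rates.

**Theorem 2.** *Under either kind of observation, $w$ is achievable if and only if*

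$$\sum_{k\in A_C}\sqrt{w_k}\ge1\quad\text{for every cut }C.$$

**Proof.** If the condition holds, there is an acyclic unit flow with $y_k\le\sqrt{w_k}$ for all $k$, and Theorem 1 applies.

Otherwise some cut has $\sum_{k\in A_C}\sqrt{w_k}<1$. Choose a probability vector $x$ on $A_C$ with every $x_k>\sqrt{w_k}$, and let **P1** draw from $x$ independently each day. Every path contains an arc of $A_C$, so $\sum_{k\in A_C}EM_k/x_k\ge T$. But $\sum_{k\in A_C}w_k/x_k\le\sum_{k\in A_C}\sqrt{w_k}<1$, so $w$ is not achievable. ∎

We turn to **P1**. In place of one minimum cut, she uses the classical family of level cuts.

**Lemma 1.** *There are finitely many cuts, with forward arc sets $A_c$, and weights $\rho_c>0$ such that $y^*$ restricts to a positive probability vector on each $A_c$, and*

$$\sum_c\rho_c=R^*,\qquad\sum_{c:\,k\in A_c}\rho_c=\bar p_ky_k^*\quad\text{for all }k\in A. \tag{5}$$

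**Proof.** The optimality conditions for $y^*$ give node potentials $\pi$ with $\pi_s=0$ and $\pi_j-\pi_i\le\bar p_ky_k^*$ for each arc $k=(i,j)$, with equality if $y_k^*>0$. Multiplying by $y_k^*$ and summing gives $\pi_t=R^*$.

For $0\le\theta<R^*$, take the cut whose source side is $\{i:\pi_i\le\theta\}$. Give each distinct cut a weight equal to the measure of the set of $\theta$ that produce it. An arc goes up in potential exactly when it carries flow. So all forward arcs of these cuts carry flow and no backward arc does, and the forward flows sum to 1.

An arc with flow lies on an $s$-$t$ path of such arcs, so $0\le\pi_i<\pi_j\le R^*$. It is therefore forward for a set of $\theta$ of measure $\bar p_ky_k^*$. ∎

When $|\bar p|\le1$, the *single-detector prior* sets $p=e_k$ with probability $\bar p_k$, and $p=0$ with the remaining probability. Thus at most one arc has a working detector, and only **P1** knows which.

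**Theorem 3.** *For every prior with mean $\bar p$,* **P2** *can hold the payoff to*

$$R^*T+|\bar p|\big(\tfrac14\ln T+4\big)$$

*using local observation. Conversely, even under full observation,* **P1** *can guarantee $R^*T$*

*(a) for the single-detector prior, if $|\bar p|\le1$;*

*(b) for some prior with mean $\bar p$, if $R^*\le y_k^*$ whenever $y_k^*>0$.*

**Proof.** For the first statement, use **E1** with $y=y^*$, apply Theorem 1 conditionally on $p$, and average.

(a) If the working arc $k$ has $y_k^*>0$, **P1** selects one cut $c$ with $k\in A_c$, using the probabilities $\rho_c/(\bar p_ky_k^*)$. She then inspects $A_c$ independently each day according to $y^*$. In all other cases she plays arbitrarily.

For $k\in A_c$, the event that $k$ works and $c$ is selected has probability $\rho_c/y_k^*$. Given $c$, her inspections are independent of the working arc, and hence so are the paths of **P2**. The expected payoff on each day is therefore at least

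$$\sum_c\sum_{k\in A_c}\frac{\rho_c}{y_k^*}\,y_k^*\,P(\text{the path contains }k\mid c)\ge\sum_c\rho_c=R^*.$$

(b) Draw $c$ with probability $\rho_c/R^*$. Put $p_k=R^*/y_k^*$ on $A_c$, $p_k=0$ on the other arcs with flow, and $p_k=\bar p_k$ on arcs without flow. By (5) the mean is $\bar p$. Inspecting $A_c$ according to $y^*$ earns at least $R^*$ against every path. ∎

For example, join $J$ bundles in series, each consisting of $d\ge2$ parallel arcs. Let every mean equal $a\le1/(Jd)$, and take the single-detector prior. The long-run number of detections per day is

- $0$ if the working arc is disclosed to both players;
- $v(\bar p)=a/d$ if neither knows it;
- $R^*=Ja/d$ if only **P1** knows it and both play optimally;
- $Ja$ if only **P1** knows it and **P2** does not adapt.

Thus the minimum-cut formula, applied to the means, can understate the value by an arbitrarily large factor.

## 3. SIMPLE EXTENSIONS

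### 3.1. Independent Detectors

Suppose the $p_k$ are independent 0–1 variables and $|\bar p|<1$. The probability that only arc $k$ works is at least $(1-|\bar p|)\bar p_k$. By private randomization, **P1** can pick out a subevent of exactly this probability and use the strategy of Theorem 3(a) on it. She then earns at least $(1-|\bar p|)R^*T$. The resistance bound is therefore nearly attained by independent detectors when working ones are rare.

### 3.2. An Unknown Horizon

If **P2** does not know $T$, he can run **E1** afresh on blocks of $1,2,3,\dots$ days. By day $T$ there have been $O(\sqrt T)$ blocks, and the unfinished one has length $O(\sqrt T)$. Hence $EM_k\le y_k^2T+O(\sqrt T\ln T)$ for all $T\ge2$ simultaneously.

### 3.3. Arbitrary Means and Ranges

For large means, the constraint $p_k\le1$ may prevent **P1** from reaching $R^*$. More generally, suppose it is known that $p_k^-\le p_k\le p_k^+$, where $0\le p^-\le\bar p\le p^+\le1$. Let $U$ be the supremum of the long-run value per day, under full observation, over priors with these ranges and mean $\bar p$.

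We use the following theorem of Aumann and Maschler (1995). In a finite zero-sum game with one informed player, observed actions and unobserved payoffs, the value per stage converges to the least concave majorant of $u$, evaluated at the prior. Here $u$ assigns to each prior the value of the one-stage game in which neither player is informed.

In our game, $u$ is $v$ evaluated at the mean. Consequently,

$$U=\sup\{Ev(q):\ p^-\le q\le p^+,\ Eq\le\bar p\},$$

where $q$ ranges over finitely supported random vectors. Indeed, when a prior is written as a mixture, the means of its components form such a $q$. Conversely, since $v$ is nondecreasing, any such $q$ can be raised until its mean is $\bar p$. Its law can then be taken as the prior and written as a mixture of point masses.

Fix $0<\epsilon<1$. Let $\Gamma$ consist of the numbers $(1+\epsilon)^{-j}$, $j=0,1,\dots$, that are at least $\epsilon v(\bar p)/4$. Let

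$$\Gamma_k=\big\{\max\{\gamma,p_k^-\}:\ \gamma\in\Gamma,\ \gamma\le p_k^+\big\}.$$

In the following program, $\tau$ ranges over $\Gamma$ and $\lambda$ over $\Gamma_k$.

### Problem LP1

$$\begin{aligned}
U_\epsilon=\max_{\pi,\ x\ge0}\ &\sum_\tau\Big(2\tau\pi_t^\tau-\tau^2\sum_{k,\lambda}x_{k\lambda}^\tau/\lambda\Big)\\
\text{subject to}\quad&0=\pi_s^\tau\le\pi_i^\tau\le\pi_t^\tau&&\text{for all }\tau,\ i\in N\\
&\textstyle\sum_\lambda x_{k\lambda}^\tau\ge\pi_j^\tau-\pi_i^\tau&&\text{for all }\tau,\ k=(i,j)\in A\\
&\textstyle\sum_{\tau,\lambda}(\lambda-p_k^-)x_{k\lambda}^\tau\le\bar p_k-p_k^-&&\text{for all }k\in A\\
&\textstyle\sum_\tau\pi_t^\tau\le1.
\end{aligned}$$

Since $v(\bar p)\ge\min_k\bar p_k/n$, for rational data this program has size polynomial in the input length and $1/\epsilon$.

**Theorem 4.** $(1-3\epsilon)U\le U_\epsilon\le U$.

**Proof.** Take an optimal solution of **LP1**. Reducing $x$ if necessary, assume that $\sum_\lambda x_{k\lambda}^\tau=(\pi_j^\tau-\pi_i^\tau)^+$. Choose $\tau$ with probability $\pi_t^\tau$, and choose a level cut $C$ of $\pi^\tau$ at a uniform height in $[0,\pi_t^\tau)$. On each forward arc, set $q_k=\lambda$ with probability proportional to $x_{k\lambda}^\tau$. In all other cases, set $q_k=p_k^-$.

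Then $x_{k\lambda}^\tau$ is the probability that $\tau$ is chosen, $k\in A_C$, and $q_k=\lambda$. Hence $Eq\le\bar p$. Also,

$$v(q)\ge H_C(q)\ge2\tau-\frac{\tau^2}{H_C(q)}=2\tau-\tau^2\sum_{k\in A_C}q_k^{-1}.$$

Taking expectations gives $U\ge U_\epsilon$.

Conversely, take an admissible $q$ and discard the outcomes with $v(q)<\epsilon v(\bar p)$. This loses at most $\epsilon v(\bar p)\le\epsilon U$. In every other outcome, choose a cut $C$ attaining (1). On $A_C$ we have $q_k\ge v(q)$, so each such $q_k$ can be rounded down into $\Gamma_k$ at the cost of a factor at most $1+\epsilon$. Let $H$ be the resulting value of $H_C$, and round $H$ down to $\tau\in\Gamma$. Then

$$2\tau-\tau^2/H\ge\tau\ge v(q)/(1+\epsilon)^2.$$

Let $\pi_i^\tau$ be the probability of obtaining $\tau$ with node $i$ on the sink side of $C$. Let $x_{k\lambda}^\tau$ be the probability of obtaining $\tau$ with $k\in A_C$ and $q_k$ rounded to $\lambda$. This solution is feasible, so $U_\epsilon\ge(1-\epsilon)U/(1+\epsilon)^2\ge(1-3\epsilon)U$. ∎

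## 4. FULL OBSERVATION AND A FINITE HORIZON

In Theorem 3(a), **P1** uses her secret once, to select a cut, and then ignores it. With a finite horizon she can gain more by leaning slightly toward the working arc. This section determines how much, assuming full observation.

A *history* $h\in A^i$ lists the first $i$ inspections. A *rule* assigns a flow $y(h)\in Y$ to each history of length less than $T$. The load of arc $k$ along a history is

$$L_k(h)=\sum_{j:\,h_j=k}y_k(h_1,\dots,h_{j-1}).$$

For $q\ge0$, consider the following program over rules.

### Problem LP2($T$)

$$\begin{aligned}V_T(q)=\min\ &\sum_kq_ku_k\\ \text{subject to}\quad&u_k\ge L_k(h)\quad\text{for all }k\in A,\ h\in A^T.\end{aligned}$$

The function $V_T$ is nondecreasing, positively homogeneous and superadditive, and $V_0=0$. A *plan* is a family of vectors $q(h)\ge0$ with $q(\emptyset)=q$ and $q(h)=\sum_kq(hk)$. Dualizing the load constraints gives

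$$V_T(q)=\max_{\text{plans}}\ \sum_{i<T}\ \sum_{h\in A^i}\ \min_{y\in Y}\sum_kq_k(hk)y_k. \tag{6}$$

An optimal rule can be taken acyclic, and by playing it **P2** concedes at most $V_T(\bar p)$ under any prior with mean $\bar p$. Under the single-detector prior, a plan is a strategy for **P1**: the number $q_k(h)$ is the probability that arc $k$ works and her inspections begin with $h$. An optimal plan guarantees her the sum in (6). So, if $|\bar p|\le1$, then $V_T(\bar p)$ is the value for the single-detector prior, and is the largest value among priors with mean $\bar p$.

We first bound $V_T$ from below on one cut. For a positive probability vector $z$ on $A_C$, let $W_r(z)=V_r(q)$, where $q_k=1/z_k$ on $A_C$ and $q_k=0$ elsewhere.

**Lemma 2.** *Let $d=|A_C|$. Then $W_r(z)\ge r$ for all $z$, and for each fixed $z^0$,*

$$W_r(z^0)\ge r+\frac{d-1}4\ln r-O(1).$$

**Proof.** For small $\gamma\ge0$ and $k\in A_C$, put

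$$z^k=(1+\gamma)z-\gamma e_k,\qquad\kappa=\frac{1+\gamma}{1-(d-2)\gamma},\qquad m_k=\kappa z_k^k .$$

Suppose that $\kappa$ and all the $z^k$ are positive. For $j\in A_C$,

$$\sum_k\frac{m_k}{z_j^k}=\kappa\Big(1+\frac{(1+\gamma)(1-z_j)-(d-1)\gamma}{(1+\gamma)z_j}\Big)=\frac1{z_j}.$$

Thus $q_j(k)=m_k/z_j^k$, with all other entries zero, is a valid first step of a plan. It has $q_k(k)=\kappa$ on the whole cut, so (6) gives

$$W_r(z)\ge\kappa+\sum_km_kW_{r-1}(z^k). \tag{7}$$

Taking $\gamma=0$ proves that $W_r(z)\ge r$.

Now put $b=(d-1)/4$, $\eta=\frac12\min_kz_k^0$, and $\varphi(z)=1-\|z-z^0\|^2/\eta^2$. Let $r_0=\lceil1/\eta\rceil$. We prove by induction on $r\ge r_0$ that

$$W_r(z)\ge r+b\varphi(z)\ln r-c_r\quad\text{for all positive }z, \tag{8}$$

where $c_{r_0}=b\ln r_0$ and $c_r=c_{r-1}+Kr^{-2}\ln r$ for a suitable constant $K$. The sequence $c_r$ is bounded and $\varphi(z^0)=1$, so this suffices.

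If $r=r_0$ or $\varphi(z)\le0$, then (8) follows from $W_r\ge r$. Otherwise every $z_k>\eta$, and we may take $\gamma=1/(2r)$ in (7). Then

$$\kappa=1+\frac{2b}r+O(r^{-2}),\qquad m:=\sum_km_k=1-\frac{(d-1)\gamma^2}{1-(d-2)\gamma}=1-\frac b{r^2}+O(r^{-3}).$$

Uniformly in $z$, we have $z^k-z=\gamma(z-e_k)=O(1/r)$ and $m_k=z_k+O(1/r)$. Hence $\sum_km_k(z^k-z)=O(r^{-2})$. Since $\varphi$ is quadratic, $\sum_km_k\varphi(z^k)=\varphi(z)+O(r^{-2})$. Using $m\le1$ and the induction hypothesis in (7), we obtain

$$W_r(z)\ge r+\frac br+b\varphi(z)\ln(r-1)-c_{r-1}-O(r^{-2}\ln r).$$

Because $0<\varphi(z)\le1$ and $\ln r-\ln(r-1)=1/r+O(r^{-2})$, this gives (8) when $K$ is large enough. ∎

The upper bound uses a rule that gives extra protection to a chosen set of arcs.

**Lemma 3.** *Let $D\subseteq A$ and $d=|D|$. There are increasing sequences $S_r>0$ and $\Lambda_r$, depending only on $n$ and $d$, with*

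$$\Lambda_0=0,\qquad\Lambda_r=\tfrac14\ln r+O(1)\ \ (r\ge1),\qquad S_r^2=r+n^2+(d-1)\Lambda_r,$$

*and with the following property. For each $T$ and each acyclic $y\in Y$, there is a rule under which every history $h\in A^i$, $i\le T$, has a flow $g(h)$ of value $S_{T-i}$ satisfying*

$$L_k(h)+g_k(h)^2\le S_T^2y_k^2+\begin{cases}0,&k\in D,\\ \Lambda_T-\Lambda_{T-i},&k\notin D.\end{cases} \tag{9}$$

**Proof.** Let $S_0=n$ and

$$\delta_r=\frac1{S_{r-1}+\sqrt{S_{r-1}^2+2-d}},\qquad S_r=S_{r-1}+\delta_r,\qquad\Lambda_r=\sum_{j=1}^r\delta_j^2 .$$

Then $2\delta_rS_r-d\delta_r^2=1$, so $S_r^2-S_{r-1}^2=1+(d-1)\delta_r^2$. This increment is at least $3/4$, because $\delta_r\le1/2$ when $d=0$. Hence $\delta_r^2=O(1/r)$, and so $S_r^2=r+O(\ln(r+1))$. Substituting back gives $\delta_r^2=1/(4r)+O(r^{-2}\ln(r+1))$, which proves the claims about the sequences.

Start with $g=S_Ty$. When $r$ days remain, $g$ is acyclic and has value $S_r$. Write $\delta=\delta_r$. To form the day's flow, begin with $2\delta g$. For each $k\in D$ in turn, delete $\delta^2$ units of path flow through $k$, or all of it if less remains. The value left is at least $2\delta S_r-d\delta^2=1$, and we scale it down to 1. The day's flow is at most $2\delta g_k$ on every arc, and at most $(2\delta g_k-\delta^2)^+$ on arcs of $D$.

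After an inspection of arc $k$, delete $\min\{\delta,g_k\}$ units of path flow through $k$ from $g$, and scale $g$ down to value $S_{r-1}$. No coordinate increases, and $g_k^2$ falls by at least $(2\delta g_k-\delta^2)^+$. So $L_k+g_k^2$ does not rise if $k\in D$, and rises by at most $\delta^2$ otherwise. The loads of the other arcs do not change. Summing over days gives (9). ∎

For $q\ge0$, define

$$\Theta(q)=\sum_k\min\{q_k,R(q)\}-R(q).$$

By (2), $0\le\Theta(q)\le|q|$. Apply Lemma 3 with $D=\{k:q_k>R(q)\}$ and a flow attaining $R(q)$. This yields

$$V_T(q)\le(T+n^2)R(q)+\Lambda_T\Theta(q)\le TR(q)+\tfrac14\Theta(q)\ln T+O(|q|), \tag{10}$$

uniformly in $q$. The logarithmic coefficient in (10) matches Lemma 2 for the vectors carried by the level cuts, but it can be too large at $\bar p$. To close the gap, we show that an optimal plan must bring the evader's beliefs close to such vectors by some day in the first half of the game.

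**Theorem 5.** *For every network and every $\bar p>0$,*

$$V_T(\bar p)=T\sum_k\bar p_ky_k^{*2}+\frac{\ln T}4\sum_k\bar p_ky_k^*(1-y_k^*)+O(1).$$

*If $|\bar p|\le1$, this is the largest value of the $T$-day game with full observation over all priors with mean $\bar p$.*

**Proof.** The last statement was proved after (6). Write $I(q)=\sum_kq_ky_k^*(1-y_k^*)$.

*Lower bound.* Let $q^c$ equal $1/y_k^*$ on $A_c$ and 0 elsewhere. By (5), $\sum_c\rho_cq^c\le\bar p$ and $\sum_c\rho_c(|A_c|-1)=I(\bar p)$. Monotonicity, superadditivity and Lemma 2 give both

$$V_T(\bar p)\ge TR^*\qquad\text{and}\qquad V_T(\bar p)\ge TR^*+\tfrac14I(\bar p)\ln T-O(1).$$

*Upper bound.* Delete the arcs with $y_k^*=0$. This leaves $R^*$, $I(\bar p)$ and the optimal flow unchanged. It cannot lower $V_T$, since a rule for the smaller network can treat inspections of deleted arcs as inspections of some fixed remaining arc. By homogeneity, also assume $|\bar p|=1$.

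Fix an optimal plan in (6), and let $P_i$ be the sum of its terms for the first $i$ days. Draw a history so that each prefix $h$ has probability $|q(h)|$, and put $\mu_i=q(h)/|q(h)|$ for the prefix of length $i$. Then $(\mu_i)$ is a martingale of probability vectors with mean $\bar p$.

*Step 1: A bound in terms of $\mu_i$.* Let $i\le T/2$. The part of the plan that follows $h$ is itself a plan for $q(h)$. By (10),

$$V_T(\bar p)\le P_i+(T-i)ER(\mu_i)+\tfrac14E\Theta(\mu_i)\ln T+O(1).$$

Every rule satisfies $P_i\le\sum_{h\in A^i}\sum_kq_k(h)L_k(h)$. Use the rule of Lemma 3 with $D=\emptyset$ and $y=y^*$. Since $\sum_kq_k(h)g_k(h)^2\ge S_{T-i}^2R(q(h))$, inequality (9) gives

$$P_i\le S_T^2R^*-S_{T-i}^2ER(\mu_i)+\Lambda_T-\Lambda_{T-i}.$$

Here $S_T^2\le S_{T-i}^2+i$, $S_{T-i}^2\le T-i+n^2$, and $\Lambda_T-\Lambda_{T-i}=O(1)$. Also $ER(\mu_i)\le R^*$, because $R$ is concave. It follows that

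$$P_i\le iR^*+(T-i)\big(R^*-ER(\mu_i)\big)+O(1).$$

Therefore, uniformly in $i\le T/2$,

$$V_T(\bar p)\le TR^*+\tfrac14E\Theta(\mu_i)\ln T+O(1). \tag{11}$$

*Step 2: Choosing $i$.* For a probability vector $q$, let $\Delta(q)=\sum_kq_ky_k^{*2}-v(q)$. By (2),

$$0\le\Delta(q)\le1,\qquad v(q)\le R(q)\le v(q)+\Delta(q).$$

We use the martingale estimate of Aumann and Maschler. In the term of (6) for $h\in A^i$, substitute an acyclic flow attaining $v(\mu_i)$. Its coordinates are at most 1, so

$$P_{i+1}-P_i\le Ev(\mu_i)+E\|\mu_{i+1}-\mu_i\|=R^*-E\Delta(\mu_i)+E\|\mu_{i+1}-\mu_i\|.$$

Martingale increments are orthogonal, so $\sum_{i<T}E\|\mu_{i+1}-\mu_i\|^2\le1$. Hence $\sum_{i<T}E\|\mu_{i+1}-\mu_i\|\le\sqrt T$. Since $P_T=V_T(\bar p)\ge TR^*$, we get $\sum_{i<T}E\Delta(\mu_i)\le\sqrt T$. Thus some $i\le T/2$ has

$$E\Delta(\mu_i)\le2/\sqrt T. \tag{12}$$

*Step 3: Small $\Delta$ controls $\Theta$.* Fix a probability vector $q$, and abbreviate $v=v(q)$ and $\Delta=\Delta(q)$. If $v>0$, let $A'$ be the forward arcs of a cut attaining (1). If $v=0$, let $A'=\emptyset$. In both cases,

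$$\sum_{k\in A'}\frac{(q_ky_k^*-v)^2}{q_k}+\sum_{k\notin A'}q_ky_k^{*2}\le\Delta .$$

For $v>0$, this follows by expanding the squares and using $\sum_{k\in A'}v/q_k=1\le\sum_{k\in A'}y_k^*$. For $v=0$, it is an equality.

Since $q_k\le1$, each $k\in A'$ satisfies $R(q)\le v+\Delta\le q_ky_k^*+\sqrt\Delta+\Delta$. Each $k\notin A'$ satisfies $q_k\le\Delta/y_k^{*2}$. Moreover, $R(q)\ge\sum_kq_ky_k^{*2}-\Delta$. Substituting these three bounds in the definition of $\Theta$ gives

$$\Theta(q)\le I(q)+O\big(\sqrt{\Delta(q)}\big),$$

uniformly in $q$. The function $I$ is linear, so (12) and Jensen's inequality give $E\Theta(\mu_i)\le I(\bar p)+O(T^{-1/4})$. Inserting this in (11) completes the proof. ∎

For two parallel arcs with $\bar p=(a,1-a)$, Theorem 5 reads

$$V_T=a(1-a)\big(T+\tfrac14\ln T\big)+O(1),$$

which sharpens the order estimate of Zamir. In general, the logarithmic term is present unless $y^*$ is a single path. Local observation can only hurt **P2**, so the order of the error in Theorems 1 and 3 cannot be improved.

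## 5. CONCLUSIONS AND RECOMMENDATIONS

Secrecy about detection probabilities changes the network problem that governs interdiction. An evader who knows only their means, and who receives no news of detections, can start from the electrical flow and shift weight away from each arc on which he meets a patrol. In the long run he then concedes at most the effective resistance, whatever the prior. When at most one detector works, the interdictor attains that amount by choosing a random level cut of the electrical potential. If all her inspections are observed, further use of the secret earns her an extra $\frac14\sum_k\bar p_ky_k^*(1-y_k^*)\ln T$ detections, up to a bounded error.

Several questions remain. Our exact results concern the worst prior with given means, and we have no efficient method for an arbitrary specified prior. For general ranges, we approximate the worst-case value but do not compute it exactly. Under local observation, we know the order of the logarithmic term but not its coefficient. Games with several interdictors, in which only the first detection of the day counts, are also open.
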